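\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{rules}{Rule}
\newcommand{\Gop}{\mathrm{G}}
\newcommand{\Fop}{\mathrm{F}}
\newcommand{\Uop}{\mathbin{\mathrm{U}}}
\newcommand{\Top}{\mathrm{T}}

\title{\LARGE \bf Lossless Encodings by Signal Temporal Logic Trees:\\ Trading Nesting Depth against Disjunction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree-based barrier designs for nested signal temporal logic (STL) first rewrite the task using only conjunction, Always and Eventually. The rewriting in use is sound but discards valid trajectories. This paper asks when a lossless tree exists and how deep it must be. We show that an Until with window $[a,b]$, $a>0$, is equivalent to one tree of depth $\lceil b/a\rceil$ over its two operands. A disjunction of $m$ such trees of depth $k$ can express it if and only if $b\le k^m a$. When clock predicates and a free starting time are allowed, single trees define exactly the simple temporal networks whose tasks are instantaneous or have a positive minimum duration. Depth can also be exchanged for disjunction. If a negation-free formula has bounded rational windows and each predicate lies directly under a non-punctual Always or Eventually, then it is a finite disjunction of trees of depth at most two. Without disjunction, the depth hierarchy on this class is strict. In a worked example, the depth bound determines exactly how much disturbance can be tolerated after rewriting.
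\end{abstract}

\section{INTRODUCTION}
Signal temporal logic (STL)~\cite{MN} describes timed tasks for continuous-time systems. Control barrier functions (CBFs) turn such tasks into constraints on the input, originally for formulas without nested temporal operators~\cite{LD}.

To handle nesting, Yu, Tan and Dimarogonas~\cite{Yu} introduced the STL tree (sTLT). They first replace the task by a disjunction of formulas built from \textit{Conjunction}, \textit{Always} and \textit{Eventually}. The modified sTLT of Peng, Yan, Ze, Wang and Pan~\cite{Peng} is the syntax tree of a single such formula, along which an explicit CBF is assembled. Both works remove \textit{Until} by requiring its left operand up to the end of the window, even if the right operand is reached early. A feasible task can thus become infeasible before any controller is designed.

Recent methods avoid this loss by keeping witness times as real parameters~\cite{RD,PDNF}, extending the treatment of recurring tasks in~\cite{March}. The task is then represented by a continuum of formulas. This leaves open whether one ordinary tree, or finitely many, would have been enough.

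The expressiveness results that we know of use more connectives than these trees have. The completeness theorem of~\cite{HOW} uses negation, Until and Since. The translation of existential formulas with clock variables in~\cite{BCM} uses disjunction. The unary fragments of~\cite{PS} and the untimed Until hierarchy of~\cite{EW} allow all Boolean operations. For negation-free logic, \cite{NOB} eliminates the unary operators and keeps Until and Since, which is the opposite direction.

We therefore ask what a modified sTLT can express without loss, and at what depth. The contributions are as follows.
\begin{itemize}
\item Unlike the rule in~\cite{Yu,Peng}, our rule for an Until with window $[a,b]$, $a>0$, is an equivalence. It needs no disjunction, negation or free parameter. We determine exactly which depths and numbers of trees over the two operands suffice, with or without a time tolerance (Theorem~\ref{th:until}).
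\item With clock predicates and a free starting time, single trees define exactly the simple temporal networks whose tasks are instantaneous or have a positive minimum duration (Theorem~\ref{th:net}). This gives a converse to the parametric encodings of~\cite{RD,PDNF}.
\item Suppose that a negation-free formula has bounded rational windows, and that each predicate lies directly under a non-punctual Always or Eventually. Then it is a finite disjunction of trees of depth at most two, in which each conjunct involves at most two predicates (Theorem~\ref{th:two}). Depth one does not suffice, and exponentially many trees can be necessary.
\end{itemize}
These results concern the rewriting step. They do not assert that a valid CBF exists for the resulting tree.

Section~\ref{sec:2} fixes the setting, and Section~\ref{sec:3} proves the three theorems. Section~\ref{sec:4} computes the disturbance margin lost by rewriting in an example. Section~\ref{sec:5} concludes.

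\textbf{Notation}: $\mathbb R$ is the real line and $\lceil\cdot\rceil$ is the ceiling. The symbol $\Top$ stands for either $\Gop$ or $\Fop$. A window $[a,b]$ is non-punctual if $a<b$.

\section{PRELIMINARIES AND PROBLEM STATEMENT}\label{sec:2}
We recall the logic and the trees, and then state the questions.

\subsection{Signal Temporal Logic}
Formulas are generated by
\begin{align}\label{eq:syntax}
\phi::={}&\top\mid\mu\mid\phi_1\wedge\phi_2\mid\Gop_{[a,b]}\phi\notag\\
&\mid\Fop_{[a,b]}\phi\mid\phi_1\Uop_{[a,b]}\phi_2,
\end{align}
where $0\le a\le b<\infty$ and $\mu$ is a predicate $h_\mu\ge0$ with $h_\mu$ continuous. As in~\cite{Peng}, a negated predicate is replaced by a new predicate with function $-h_\mu$. Disjunction is used only where stated.

A \emph{trace} $x$ assigns a closed set $S_\mu\subseteq\mathbb R$ to each predicate. A continuous trajectory $z$, extended by $z(0)$ to negative times, gives the trace $S_\mu=\{t:h_\mu(z(t))\ge0\}$. Conversely, if the $h_\mu$ are distinct coordinates, every trace comes from the Lipschitz signal with coordinates $-\min\{1,\operatorname{dist}(t,S_\mu)\}$.

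We write $(x,t)\models\mu$ if $t\in S_\mu$. The formula $\Gop_{[a,b]}\phi$ holds at $t$ if $\phi$ holds throughout $[t+a,t+b]$, and $\Fop_{[a,b]}\phi$ holds if $\phi$ holds somewhere in that interval. The formula $\phi_1\Uop_{[a,b]}\phi_2$ holds at $t$ if, for some $s\in[a,b]$, $\phi_2$ holds at $t+s$ and $\phi_1$ holds throughout $[t,t+s]$.

Implication and equivalence refer to all traces and all times. When no time is mentioned, a formula is evaluated at $0$. Three facts follow by induction. The truth set of a formula is closed. It grows when the sets $S_\mu$ grow. Truth at $t$ depends only on the trace on $[t,\infty)$.

\subsection{Trees and Forests}
\begin{definition}
A \emph{tree} is a formula of \eqref{eq:syntax} without Until. Its \emph{depth} is the largest number of temporal operators on a path from the root to a leaf. A \emph{forest} is a finite disjunction of trees.
\end{definition}

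Trees are the formulas represented by the modified sTLTs of~\cite{Peng}, and forests are the format used in~\cite{Yu}. Both papers apply the replacement
\begin{equation}\label{eq:old}
p\Uop_{[a,b]}q\ \longmapsto\ \Gop_{[0,b]}p\wedge\Fop_{[a,b]}q .
\end{equation}

\subsection{Problem Statement}
We address three questions.
\begin{itemize}
\item Can \eqref{eq:old} be replaced by an equivalence, and with how many trees of what depth?
\item Which timing requirements can a single tree define?
\item How much depth is needed if the number of trees is unrestricted?
\end{itemize}

\section{MAIN RESULTS}\label{sec:3}
The three subsections take these questions in order.

\subsection{Lossless Elimination of Until}
Let the predicates $p,q$ stand for the two operands. The syntax cannot negate a subformula, so a rule meant for arbitrary operands uses them only positively.

\begin{definition}
Let $\eta\ge0$. A forest $\Phi$ over $p,q$ is an \emph{$\eta$-rule} for $\Uop_{[a,b]}$ if
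\[
(\Gop_{[0,\eta]}p)\Uop_{[a,b]}q\ \Rightarrow\ \Phi\ \Rightarrow\ p\Uop_{[a,b]}q .
\]
\end{definition}

Such a rule may demand $p$ for an extra time $\eta$ after $q$ is reached. A $0$-rule is an equivalence. Since truth sets are closed, any formulas may be substituted for $p$ and $q$.

The construction nests \eqref{eq:old} on windows so short that the extra demand is harmless. It resembles reconstruction by repeated conditional dilation in image analysis~\cite{Vin}.

\begin{rules}\label{rule}
Let $0\le\alpha\le\beta\le k(\alpha+\eta)$. Choose $w_1\in[\alpha,\alpha+\eta]$ and $w_2,\dots,w_k\in[0,\alpha+\eta]$ with sum $\beta$. Replace $p\Uop_{[\alpha,\beta]}q$ by $\Theta_k$, where
\begin{align}\label{eq:theta}
\Theta_1&=\Gop_{[0,w_1]}p\wedge\Fop_{[\alpha,w_1]}q,\notag\\
\Theta_j&=\Gop_{[0,w_j]}p\wedge\Fop_{[0,w_j]}\Theta_{j-1}.
\end{align}
\end{rules}

\begin{proposition}\label{pr:rule}
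The tree $\Theta_k$ has depth $k$ and is an $\eta$-rule for $\Uop_{[\alpha,\beta]}$.
\end{proposition}
\begin{proof}
Put $\beta_j=w_1+\dots+w_j$. We show by induction that $\Theta_j$ is an $\eta$-rule for $\Uop_{[\alpha,\beta_j]}$.

Clearly $\Theta_1\Rightarrow p\Uop_{[\alpha,\beta_1]}q$. Suppose that $\Theta_j$ holds at $t$, with $j\ge2$. Then $\Theta_{j-1}$ holds at $t+r$ for some $r\in[0,w_j]$, and $p$ holds on $[t,t+r]$. The induction hypothesis gives $p\Uop_{[\alpha,\beta_j]}q$ at $t$.

Conversely, let $q$ hold at $t+s$ with $s\in[\alpha,\beta_j]$, and let $p$ hold on $[t,t+s+\eta]$. Then $\Gop_{[0,w_j]}p$ holds at $t$, because $w_j\le\alpha+\eta\le s+\eta$. This settles $j=1$. For $j\ge2$, take $r=\max\{0,s-\beta_{j-1}\}\in[0,w_j]$. Since $s-r\in[\alpha,\beta_{j-1}]$, the formula $\Theta_{j-1}$ holds at $t+r$.
\end{proof}

For the lower bound, let $x^s$ be the trace with
\[
S_p=(-\infty,s+\eta],\qquad S_q=[s,\infty).
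\]
Call a formula over $p,q$ \emph{sound} if it implies $p\Uop_{[0,b']}q$ for some $b'$. The next proof is an Ehrenfeucht--Fra\"iss\'e argument (compare~\cite{EW}) that uses two accepted traces at once.

\begin{lemma}\label{lem:low}
Let $k,m\ge1$.
\begin{itemize}
\item[i)] If a sound tree of depth at most $k$ holds on $x^\alpha$ and $x^\beta$, where $\alpha,\beta\ge0$, then $\beta\le k(\alpha+\eta)$.
\item[ii)] If a sound forest of at most $m$ such trees holds on $x^s$ for every $s\in[a,b]$, then
\begin{equation}\label{eq:law}
b\le k^m a+\eta\,(k+k^2+\dots+k^m).
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
i) Put $c=\alpha+\eta$ and suppose that $\beta>kc$. Choose $c'>c$ with $kc'<\beta$. Let $y$ be the trace with
\[
S_p=\mathbb R\setminus(c,c'),\qquad S_q=[c',\infty).
\]
It violates every $p\Uop_{[0,b']}q$. On the other hand, every tree over $p,q$ holds on $y$ at all times $t\ge c'$.

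Let $\psi$ be a subformula of the given tree with $j$ temporal operators above it. We claim that $(y,t)\models\psi$ whenever
\[
0\le t\le t_1,\quad t_2\le jc',\quad (x^\alpha,t_1)\models\psi,\quad (x^\beta,t_2)\models\psi .
\]
We use induction on $\psi$. The cases $\top$ and $\wedge$ are immediate.
\begin{enumerate}
\item If $\psi=p$, then $t\le t_1\le c$, so $p$ holds on $y$ at $t$.
\item The case $\psi=q$ cannot occur, since $t_2\le kc'<\beta$.
\item Let $\psi=\Gop_{[u,v]}\psi'$ and $r\in[u,v]$. If $r\ge c'$, then $\psi'$ holds on $y$ at $t+r\ge c'$. Otherwise apply the induction hypothesis to $(t+r,t_1+r,t_2+r)$.
\item Let $\psi=\Fop_{[u,v]}\psi'$. If $v\ge c'$, then $t+v$ is a witness on $y$. Otherwise take witnesses $t_1+r_1$ on $x^\alpha$ and $t_2+r_2$ on $x^\beta$. Apply the induction hypothesis to $(t+u,t_1+r_1,t_2+r_2)$.
\end{enumerate}
At the root, $t=t_1=t_2=0$ shows that the tree holds on $y$. This contradicts soundness.

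ii) The right side of \eqref{eq:law} is the $m$th iterate of $s\mapsto k(s+\eta)$ at $a$. If $b$ exceeds it, continuity gives $a=s_0<\dots<s_m\le b$ with $s_i>k(s_{i-1}+\eta)$. Two of the $m+1$ traces $x^{s_i}$ satisfy the same tree, contrary to i).
\end{proof}

\begin{theorem}\label{th:until}
Let $0\le a\le b$, $\eta\ge0$ and $k,m\ge1$. There is an $\eta$-rule for $\Uop_{[a,b]}$ with at most $m$ trees of depth at most $k$ if and only if \eqref{eq:law} holds. In particular:
\begin{itemize}
\item[i)] if $a>0$, the least depth of a tree over $p,q$ equivalent to $p\Uop_{[a,b]}q$ is $\lceil b/a\rceil$;
\item[ii)] every formula of \eqref{eq:syntax} whose Until windows all have $a>0$ is equivalent to a tree;
\item[iii)] if $a=0<b$, no forest over $p,q$ is equivalent to $p\Uop_{[a,b]}q$.
\end{itemize}
\end{theorem}
\begin{proof}
An $\eta$-rule is sound and holds on $x^s$ for all $s\in[a,b]$. Lemma~\ref{lem:low} therefore gives \eqref{eq:law}.

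Conversely, put $\alpha_0=a$ and $\alpha_i=\min\{b,k(\alpha_{i-1}+\eta)\}$. Condition \eqref{eq:law} gives $\alpha_m=b$. Apply Rule~\ref{rule} to each window $[\alpha_{i-1},\alpha_i]$ and take the disjunction. By Proposition~\ref{pr:rule}, this is an $\eta$-rule.

Items i) and iii) are cases of $\eta=0$. Item ii) follows by replacing the Until operators from the inside out.
\end{proof}

\begin{remark}
For one tree of depth $k$, the least tolerance is $\eta=\max\{0,b/k-a\}$. The replacement \eqref{eq:old} is the case $k=1$, $\eta=b-a$, so it is optimal in this sense at depth one. The lower bound places no limit on the number of nodes.
\end{remark}

\subsection{Single Trees and Temporal Networks}
A tree relates the time of a node only to that of its parent. Plans often contain cycles of timing constraints, such as a bound on each leg of a route together with a bound on the whole route. We use simple temporal networks~\cite{DMP} with state constraints between events, as in~\cite{LW}.

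\begin{definition}
A \emph{temporal network} consists of finitely many events $v$, each with a compact interval $I_v$ (possibly empty), finitely many constraints $t_u-t_v\le c$, and finitely many tasks $(\mu,u,v)$. A \emph{schedule} is a choice of times $t_v\in I_v$ satisfying the constraints.

The network is \emph{proper} if, for each task, either $u=v$ or $t_u<t_v$ in every schedule. A trace \emph{executes} the network if there is a schedule such that $\mu$ holds throughout $[t_u,t_v]$ for every task.
\end{definition}

For $I=[\alpha,\beta]$, the \emph{clock predicate} $\chi_I$ holds exactly at the times in $I$, on every trace. It is the ordinary predicate $(t-\alpha)(\beta-t)\ge0$ when time is a state coordinate.

We convert a proper network into a tree in three steps. If it has no schedule, $\chi_{[0,0]}\wedge\chi_{[1,1]}$ will do, so assume that it has one.

\textbf{\emph{Step 1.}} \textbf{Labels}: Consider a task $(\mu,u,v)$ with $u\ne v$. By compactness, there are $a>0$ and an integer $J$ such that $a\le t_v-t_u\le Ja$ in every schedule. Add events with times $w_1,\dots,w_J$ subject to
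\[
w_1=t_u,\qquad w_J=t_v-a,\qquad 0\le w_{i+1}-w_i\le a,
\]
and with intervals wide enough to impose nothing. Every schedule extends to these events. The intervals $[w_i,w_i+a]$ have union $[t_u,t_v]$, so the task says exactly that $\Gop_{[0,a]}\mu$ holds at each $w_i$.

Every requirement now concerns a single event. Let $A_v$ be the conjunction of $\chi_{I_v}$ and the formulas required at $v$.

\textbf{\emph{Step 2.}} \textbf{Tight bounds}: Let $c_{uv}$ be the maximum of $t_u-t_v$ over all schedules. Then $c_{uw}\le c_{uv}+c_{vw}$ and $c_{uv}+c_{vu}\ge0$. A trace $x$ executes the network if and only if there are times with
\begin{equation}\label{eq:csp}
(x,t_v)\models A_v,\qquad t_u-t_v\le c_{uv}\quad\text{for all }u,v.
\end{equation}
If $c_{uv}+c_{vu}=0$ for some $u\neq v$, then $t_u-t_v$ is a constant $c$, and we may assume $c\ge0$. Delete $u$ and replace $A_v$ by $A_v\wedge\Fop_{[c,c]}A_u$. This preserves \eqref{eq:csp}, because $c_{uw}=c+c_{vw}$ and $c_{wu}=c_{wv}-c$.

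Repeat while possible, and number the remaining events $1,\dots,N$. If $N=1$, use $\Fop_{[0,|I_1|]}A_1$ at time $\min I_1$. Otherwise let $T$ be the largest length of an $I_v$, and put
\[
\sigma=\min_{u\ne v}(c_{uv}+c_{vu})>0,\qquad K=N\lceil NT/\sigma\rceil+1 .
\]

\textbf{\emph{Step 3.}} \textbf{Unfolding}: Allowing negative endpoints for the moment, define $\Lambda_v^0=A_v$ and
\begin{equation}\label{eq:unfold}
\Lambda_v^{j}=A_v\wedge\bigwedge_{u\ne v}\Fop_{[-c_{vu},\,c_{uv}]}\Lambda_u^{j-1}.
\end{equation}

Different branches of \eqref{eq:unfold} may give different times to the same event. The next proposition shows that this is harmless at sufficient depth. It adapts the principle that arc consistency solves constraints closed under maximum or minimum~\cite{JC}, and its link with tree unfoldings~\cite{FV}. Here the domains are arbitrary compact sets, so the number of rounds has to be bounded independently of them.

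\begin{proposition}\label{pr:unfold}
A trace executes the network if and only if $\Lambda_1^{K+1}$ holds on it at some time.
\end{proposition}
\begin{proof}
If \eqref{eq:csp} holds, then $\Lambda_v^j$ holds at $t_v$ for all $j$, by induction.

Conversely, suppose that $\Lambda_1^{K+1}$ holds at some time. The truth set of $\Lambda_v^j$ decreases with $j$, so every $\Lambda_v^j$ with $j\le K$ holds at some time. Let $E_v$ be the compact truth set of $A_v$. Put $\ell_v^0=\min E_v$ and
\[
\ell_v^{j}=\min\{t\in E_v:\ t\ge\ell_u^{j-1}-c_{uv}\text{ for all }u\ne v\}.
\]
By induction on $j\le K$, every time at which $\Lambda_v^j$ holds belongs to the set on the right. Hence these minima exist. They are nondecreasing in $j$. If $\ell^K=\ell^{K-1}$, then $t_v=\ell_v^K$ satisfies \eqref{eq:csp} and we are done.

Otherwise some event $v_K$ moves in round $K$. If an event $v$ moves in a round $j\ge2$, then some $u\ne v$ satisfies
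\[
\ell_u^{j-1}-c_{uv}>\ell_v^{j-1}\ge\ell_u^{j-2}-c_{uv},
\]
so $u$ moved in round $j-1$. Tracing backwards gives events $v_1,\dots,v_K$, with consecutive ones distinct. Put $e_j=\ell_{v_j}^{j-1}$ and $\Delta_j=\ell_{v_j}^{j}-e_j>0$. Then
\begin{equation}\label{eq:jump}
c_{v_jv_{j+1}}<\Delta_j+e_j-e_{j+1},\qquad 1\le j<K .
\end{equation}
Suppose that $v_i=v_{i'}$ with $i<i'$, so that $e_i\le e_{i'}$. Summing \eqref{eq:jump} and using the triangle inequality gives
\[
\sigma\le\sum_{j=i}^{i'-1}c_{v_jv_{j+1}}<\sum_{j=i}^{i'-1}\Delta_j .
\]
Any $N+1$ consecutive events of the sequence contain a repetition. Splitting $1,\dots,K-1$ into blocks of length $N$ therefore yields $\sum_j\Delta_j>\sigma\lceil NT/\sigma\rceil\ge NT$. But each of the $N$ events moves by at most $T$ in total, a contradiction.
\end{proof}

\begin{theorem}\label{th:net}
A set of traces is the set of executions of a proper temporal network if and only if it equals $\{x:(x,t_0)\models\theta\}$ for some $t_0\in\mathbb R$ and some tree $\theta$ that may contain clock predicates.
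\end{theorem}
\begin{proof}
Given a network, it remains to remove the negative endpoints in \eqref{eq:unfold}. Let $R=\max|c_{uv}|$, $\hat\Lambda_v^0=A_v$ and
\[
\hat\Lambda_v^{j}=\Fop_{[jR,jR]}A_v\wedge\bigwedge_{u\ne v}\Fop_{[R-c_{vu},\,R+c_{uv}]}\hat\Lambda_u^{j-1}.
\]
These are trees. By induction, $\hat\Lambda_v^j$ holds at $t-jR$ exactly when $\Lambda_v^j$ holds at $t$. Since $\Lambda_1^{K+1}$ can hold only in $I_1$, Proposition~\ref{pr:unfold} allows the choice
\[
\theta=\Fop_{[0,|I_1|]}\hat\Lambda_1^{K+1},\qquad t_0=\min I_1-(K+1)R .
\]

The other direction follows the witness-time encodings of~\cite{March,RD,PDNF}. Start from one event with interval $\{t_0\}$. For any event $v$ and constants $\alpha\le\beta$, we show by induction on $\psi$ how to impose the requirement that $\psi$ hold throughout $[l,r]=[t_v+\alpha,t_v+\beta]$. New events receive intervals wide enough to impose nothing.

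The cases $\top$ and $\wedge$ are immediate. A clock predicate shrinks $I_v$. Any other predicate gives a task between new events fixed at $l$ and $r$, with a single event if $\alpha=\beta$. For $\Gop_{[a,b]}\psi'$, impose $\psi'$ on $[l+a,r+b]$. This also covers $\Fop_{[a,a]}=\Gop_{[a,a]}$.

Finally, let $\psi=\Fop_{[a,b]}\psi'$ with $W=b-a>0$. Let $E$ be the truth set of $\psi'$ and put $J=2\lceil(\beta-\alpha)/W\rceil+1$. We claim that $\psi$ holds on $[l,r]$ if and only if there are $w_1,\dots,w_J\in E$ with
\begin{gather*}
w_1\in[l+a,l+b],\qquad w_J\in[r+a,r+b],\\
0\le w_{i+1}-w_i\le W .
\end{gather*}
Given such points and $t\in[l,r]$, the first $w_i\ge t+a$ is at most $t+b$. This proves sufficiency.

For necessity, let $w_1$ be the last point of $E$ in $[l+a,l+b]$. While $w_i<r+a$, let $w_{i+1}$ be the last point of $E$ in $[w_i,w_i+W]$. Afterwards keep the sequence constant. All its terms are at most $r+b$.

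If $w_i<r+a$, then $E$ meets $[w_i+\varepsilon,w_i+\varepsilon+W]$ for all small $\varepsilon>0$. As $E$ is closed, $w_{i+1}>w_i$. If also $w_{i+1}<r+a$, maximality gives $w_{i+2}>w_i+W$. Hence $w_J\ge r+a$, proving the claim. Make the $w_i$ new events and impose $\psi'$ at each of them.

Every task so produced has constant duration, and the network is proper.
\end{proof}

\begin{remark}
The starting time $t_0$ may precede all events, but the truth of $\theta$ depends only on the trace during the time span of the network. Properness cannot be dropped, as $p\Uop_{[0,1]}q$ shows. A tree for it would give a network whose tasks have constant durations. Take $s\in(0,1]$ below all the positive durations. The trace $S_p=[0,s]$, $S_q=\{s\}$ must execute this network, so all tasks on $p$ are instantaneous. A finite subset of $S_p$ would then execute it too, although it violates the Until.
\end{remark}

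\subsection{Collapse to Depth Two}
In this subsection, $\vee$ may occur anywhere in the given formula. The desired form of~\cite{Peng} forbids logical operators that act directly on predicates. The following strengthening of that condition makes the depth hierarchy collapse for forests.

\begin{definition}
A \emph{guard} is a formula $\Top_{[a,b]}\mu$ with $a<b$. A formula is \emph{guarded} if it is built from guards and $\top$ by $\wedge$, $\vee$, $\Gop$, $\Fop$ and $\Uop$.
\end{definition}

We summarize a trace by the order in which its guards switch within short cells. First and last occurrence times are used in a related way in~\cite{PS}, and the order of fractional parts goes back to~\cite{AD}. The new point is that the required comparisons can be made at depth two without negation.

Let $\phi$ be guarded, with rational endpoints and $g\ge1$ guards. Choose $\delta>0$ such that every endpoint is an integer multiple of $\delta$ and every guard has $b-a\ge3\delta$. Let $H$ be the largest sum of upper endpoints along a path in $\phi$, and put $M=gH/\delta$.

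For a guard $A=\Top_{[a,b]}\mu$ and an integer $0\le j<H/\delta$, put $\alpha=j\delta+a$ and $\beta=j\delta+b$. Define two \emph{pieces}
\[
A^{\rm left}_j=\Top_{[\alpha,\alpha+2\delta]}\mu,\qquad A^{\rm right}_j=\Top_{[\alpha+\delta,\beta]}\mu .
\]
If $\Top=\Gop$, call the left piece \emph{rising} and the right piece \emph{falling}, and let $\star$ mean ``and''. If $\Top=\Fop$, exchange the two names and let $\star$ mean ``or''. Write $A_j^\uparrow$ and $A_j^\downarrow$ for the rising and falling pieces. There are $2M$ pieces in all.

\begin{lemma}\label{lem:piece}
On every trace and for every $s\in[0,\delta]$:
\begin{itemize}
\item[i)] if $A$ holds at $j\delta+s$, then ($A_j^\uparrow$ holds throughout $[s,\delta]$) $\star$ ($A_j^\downarrow$ holds throughout $[0,s]$);
\item[ii)] if ($A_j^\uparrow$ holds somewhere in $[0,s]$) $\star$ ($A_j^\downarrow$ holds somewhere in $[s,\delta]$), then $A$ holds at $j\delta+s$.
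\end{itemize}
\end{lemma}
\begin{proof}
At time $j\delta+s$, the guard reads $\mu$ on $Z=[\alpha+s,\beta+s]$. We use two observations.

First, the left piece at any time in $[s,\delta]$ reads a subset of $Z$. So does the right piece at any time in $[0,s]$. This gives i) for $\Gop$ and ii) for $\Fop$.

Second, the left piece at any time in $[0,s]$ reads a superset of $[\alpha+s,\alpha+2\delta]$. The right piece at any time in $[s,\delta]$ reads a superset of $[\alpha+2\delta,\beta+s]$. These two intervals cover $Z$. This gives ii) for $\Gop$ and i) for $\Fop$.
\end{proof}

Fix a trace $x$. For a rising piece $P$, let $\lambda_P$ be the least $s\in[0,\delta]$ such that $P$ holds throughout $[s,\delta]$. For a falling piece $Q$, let $\nu_Q$ be the greatest $s\in[0,\delta]$ such that $Q$ holds throughout $[0,s]$. Call a piece \emph{active} if such an $s$ exists. Let $\theta_x$ be the conjunction of the following formulas, where $P$ and $Q$ range over the active rising and falling pieces:
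\begin{equation}\label{eq:type}
\begin{array}{ll}
\Fop_{[0,\delta]}P,\quad\Fop_{[0,\delta]}Q,&\\[2pt]
\Fop_{[0,\delta]}(P\wedge Q)&\text{if }\lambda_P\le\nu_Q,\\[2pt]
P&\text{if }\lambda_P=0,\\[2pt]
\Fop_{[\delta,\delta]}Q&\text{if }\nu_Q=\delta .
\end{array}
\end{equation}

\begin{theorem}\label{th:two}
A guarded formula $\phi$ with rational endpoints is equivalent to a forest of at most $(2M+3)^{2M}$ trees. Each tree is a conjunction of formulas of depth at most two, each containing at most two predicate occurrences.
\end{theorem}
\begin{proof}
The tree $\theta_x$ is determined by recording, for each piece, whether its number is undefined, equal to $0$, equal to $\delta$, or of a given rank among the interior values. There are thus at most $(2M+3)^{2M}$ such trees. We show that $\phi$ is equivalent to the disjunction of the $\theta_x$ over all $x$ satisfying $\phi$. By translation, it is enough to consider time $0$.

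Each $x$ satisfies $\theta_x$. It remains to prove that if $x$ satisfies $\phi$ and $y$ satisfies $\theta_x$, then $y$ satisfies $\phi$.

For active $P$ and $Q$, let $\lambda'_P$ be the first time in $[0,\delta]$ at which $P$ holds on $y$. Let $\nu'_Q$ be the last time in $[0,\delta]$ at which $Q$ holds on $y$. They exist by the first line of \eqref{eq:type}. The other lines give
\begin{gather}
\lambda_P\le\nu_Q\ \Rightarrow\ \lambda'_P\le\nu'_Q,\notag\\
\lambda_P=0\ \Rightarrow\ \lambda'_P=0,\qquad \nu_Q=\delta\ \Rightarrow\ \nu'_Q=\delta.\label{eq:order}
\end{gather}

We now build a change of time $\tau$. Put $\tau(\delta)=\delta$. At each $s<\delta$ that equals $0$, some $\lambda_P$ or some $\nu_Q$, put
\[
\tau(s)=\max\big(\{0\}\cup\{\lambda'_P:\lambda_P\le s\}\big).
\]
Interpolate linearly. This function is nondecreasing, and \eqref{eq:order} gives
\begin{equation}\label{eq:warp}
\tau(0)=0,\qquad\tau(\lambda_P)\ge\lambda'_P,\qquad\tau(\nu_Q)\le\nu'_Q .
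\end{equation}
Extend it to a continuous nondecreasing function on $\mathbb R$ by $\tau(t+\delta)=\tau(t)+\delta$.

Suppose that a guard $A$ holds on $x$ at $t\in[0,H]$. Write $t=j\delta+s$ with $0\le j<H/\delta$ and $s\in[0,\delta]$, and put $P=A_j^\uparrow$, $Q=A_j^\downarrow$. Lemma~\ref{lem:piece}\,i) gives $(\lambda_P\le s)\star(\nu_Q\ge s)$, where an undefined comparison is false. By \eqref{eq:warp},
\[
(\lambda'_P\le\tau(s))\star(\nu'_Q\ge\tau(s)).
\]
Lemma~\ref{lem:piece}\,ii) now shows that $A$ holds on $y$ at $\tau(t)$.

For every window $[a,b]$ of $\phi$, the map $\tau$ sends $[t+a,t+b]$ onto $[\tau(t)+a,\tau(t)+b]$. It also sends any $[t,t']$ onto $[\tau(t),\tau(t')]$. Hence the implication
\[
(x,t)\models\psi\ \Rightarrow\ (y,\tau(t))\models\psi
\]
passes from the guards through $\wedge$, $\vee$, $\Gop$, $\Fop$ and $\Uop$. Evaluating $\phi$ at $0$ requires the guards only on $[0,H]$. Since $\tau(0)=0$, the trace $y$ satisfies $\phi$.
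\end{proof}

The hypothesis of guardedness cannot be omitted, by Theorem~\ref{th:until}\,iii). The next result shows that depth two and the disjunction are needed as well. All trees in it are over the predicates of the formula being expressed.

\begin{proposition}\label{pr:sharp}
\begin{itemize}
\item[i)] The guarded tree $\Fop_{[0,1]}\Gop_{[0,1]}p$ is not equivalent to a forest of trees of depth at most one.
\item[ii)] For all $k\ge2$ and $n\ge1$, there is a guarded tree of depth $k$ with $n(k+1)$ leaves such that every equivalent forest of trees of depth less than $k$ has at least $2^n$ trees.
\end{itemize}
\end{proposition}
\begin{proof}
i) Given such a forest, choose $s,\varepsilon\in(0,1)$ so that $[s+1-\varepsilon,s+1]$ contains none of its window endpoints. The forest cannot distinguish $S_p=[s,s+1]$ from $S_p=[s,s+1-\varepsilon]$. Only the first satisfies the formula.

ii) Take $\Theta_k$ from \eqref{eq:theta} with $\alpha=0$, $\eta=1$ and all $w_j=1$. It is guarded and sound, and it holds on $x^0$ and $x^k$. Form the conjunction of $n$ copies on disjoint pairs of predicates. It holds on the $2^n$ traces that assign $x^0$ or $x^k$ to each pair.

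An equivalent forest with fewer trees has a tree accepting two of these traces. They differ on some pair. Replace all other predicates in that tree by $\top$. The result holds on $x^0$ and $x^k$ by monotonicity. It is sound, being the original tree evaluated with the other predicates true everywhere. Lemma~\ref{lem:low}\,i) then gives $k\le k-1$, a contradiction.
\end{proof}

\begin{remark}
The case $n=1$ shows that single trees form a strict depth hierarchy. If each predicate concerns one agent of a team, Theorem~\ref{th:two} says that a guarded task with rational endpoints is exactly a finite choice among sets of tasks for one or two agents. The equivalences in Theorems~\ref{th:until} and~\ref{th:two} also preserve the usual max--min robustness, as one sees by applying them to the sets $\{t:h_\mu(z(t))\ge r\}$ for every $r$.
\end{remark}

\section{EXAMPLE}\label{sec:4}
The task simulated in~\cite{Peng} contains $\mu_3\Uop_{[1,2]}\mu_1$. Rule~\ref{rule} replaces it, without loss, by
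\[
\Gop_{[0,1]}\mu_3\wedge\Fop_{[0,1]}\big(\Gop_{[0,1]}\mu_3\wedge\Fop_{[1,1]}\mu_1\big).
\]

The effect of depth on disturbance rejection can be computed in closed form. Consider a vehicle carried along a channel,
\[
\dot z_1=1+d_1,\qquad\dot z_2=u+d_2,\qquad z(0)=0,
\]
with a measurable disturbance $\|d\|\le D<1$. Let $p$ mean $z_1\le1$ and $|z_2|\le1$, and let $q$ mean $z_1\ge1$. The task is $\phi=p\Uop_{[0,b]}q$ with $b>1$.

The feedback $u=-z_2$ keeps $|z_2|\le D$. The time $s$ at which $z_1=1$ lies in
\[
I_D=\Big[\frac1{1+D},\frac1{1-D}\Big],
\]
and constant disturbances attain every value in this interval. Thus $\phi$ can be enforced if and only if $D\le1-1/b$.

\begin{proposition}\label{pr:margin}
Consider forests $\Phi$ over $p,q$ with at most $m$ trees of depth at most $k$ and with $\Phi\Rightarrow\phi$ on all traces. Some such forest can be enforced against all these disturbances if and only if
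\[
D\le\min\Big\{1-\frac1b,\ \frac{k^m-1}{k^m+1}\Big\}.
\]
\end{proposition}
\begin{proof}
The second bound is \eqref{eq:law} for the window $I_D$ and $\eta=0$. If both bounds hold, take the $0$-rule for $\Uop_{I_D}$ and the feedback $u=-z_2$.

Conversely, suppose that a controller enforces $\Phi$. It then enforces $\phi$, which gives the first bound. Under a constant disturbance with crossing time $s$, the trace on $[0,\infty)$ has $S_p\subseteq[0,s]$ and $S_q=[s,\infty)$. By monotonicity, $\Phi$ holds on $x^s$ with $\eta=0$ for every $s\in I_D$. Lemma~\ref{lem:low}\,ii) gives the second bound.
\end{proof}

For $b=10$, the task tolerates $D=0.9$. After \eqref{eq:old}, it is infeasible even for $D=0$. The best single trees of depths $1,2,3,4$ tolerate $D=0,\frac13,\frac12,\frac35$, respectively. Recovering the full margin takes depth $19$ with one tree, or five trees at depth two. These limits apply to every controller. A design that also fixes its witness times in advance may lose more.

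\section{CONCLUSION}\label{sec:5}
An Until whose window $[a,b]$ has $a>0$ can be absorbed into a modified sTLT without loss, at the optimal depth $\lceil b/a\rceil$ over its operands. With clock predicates and a free starting time, single trees define exactly the proper temporal networks. For guarded formulas with rational endpoints, depth two suffices once a finite choice of trees is allowed, and no fixed depth suffices without that choice. We have not characterized the networks defined by clock-free trees started at time $0$, and the depth of the construction in Theorem~\ref{th:net} is not claimed to be optimal.

\end{document}
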